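# The Exact Exchange Rate Between Total Variation and φ-Divergence Ambiguity in Discounted Markov Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much protection a strategy designed for total variation ambiguity gives against ambiguity of other kinds. We consider finite, infinite horizon, discounted Markov control models with non-negative costs, and $\varphi$-divergences for which $\varphi(0)$ or $\varphi'(\infty)$ is finite. The true process need not be Markov. Its conditional distributions have discounted average divergence at most $r$ from the nominal ones.

First, we attach to each divergence a constant $\kappa\in(0,\infty]$. It equals $1$ for relative entropy and $\chi^2$, $e$ for squared Hellinger distance, and $e^\gamma$ for reverse relative entropy, where $\gamma$ is Euler's constant. Second, we show that the minimax strategy for total variation radius $R$ costs at most $1+2\kappa r/R$ times its minimax value, for every discount factor. We prove a matching lower bound in the limit $R\to0$ with $r/R$ fixed. Finally, we construct examples which show that: 1) for relative entropy, the same lower bound holds when the divergence is bounded at every step; 2) if the nominal process has memory two, a bounded factor requires a radius at least of Pinsker's order $\sqrt r$; 3) the minimax value need not be concave in $R$, and its least concave majorant exceeds it by a factor of at most $2$, which is sharp.

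## 1. Introduction

Minimax dynamic programming replaces the transition kernel of a controlled process by the worst kernel in a ball around a nominal one [2, 3]. Tzortzis, Charalambous and Charalambous [1] developed this theory for total variation balls. They argued that such balls are more attractive than relative entropy constraints, such as those of [4], because they contain distributions singular to the nominal one. This raises the question of how far a total variation guarantee reaches when the model error is in fact small in another divergence. For relative entropy $r$, the usual answer is to enclose one ball in the other by Pinsker's inequality (see, e.g., [2, 5]), which calls for the radius $R=\sqrt{2r}$.

Our objective is to compare the pay-offs instead of the balls. For Markov nominal models with non-negative costs, a radius proportional to $r$ already controls the true pay-off up to a constant factor, whatever the discount factor and the number of states. We determine the best factor that depends only on $r/R$. The lower bounds use models with a single control, so no other design procedure can avoid them.

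Previous related work is of three kinds. Sharp inequalities between divergences [6] concern a single pair of distributions. The simulation lemma [7], whose tight form is given in [8], bounds the change in pay-off additively, in terms of total variation and the discount factor. Closest to this paper are bounds that avoid a dependence on the horizon. Birrell and Rey-Bellet [9] obtain such bounds for relative entropy, under functional inequalities for the nominal process. Foster et al. [10] and Wang et al. [11] use Hellinger-type change of measure inequalities when the total pay-off of every trajectory is bounded. Rosenberg et al. [12] bound accumulated variances in terms of the cost and the maximum of the value function. The arguments in [10–12] suggest a linear rate, but they lose constants or logarithmic factors. We know of no earlier determination of the optimal constants, or of a comparison of this kind with the total variation minimax value.

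Three known ideas enter the proofs. Characterizing a sharp martingale inequality by a special concave function is Burkholder's method [13]. For relative entropy our special function is the logarithm, and the upper bound is then a relative of Khasminskii's lemma [14] combined with the Donsker–Varadhan formula [15]. The upper bound also passes through the contamination model of robust control (see, e.g., [16]).

Section 1.1 states the problem and the results. Section 2 defines and evaluates the constant $\kappa$. Section 3 proves the lower and upper bounds, and Section 4 contains the examples.

### 1.1. Discussion on the Main Results

#### 1.1.1. Total Variation Ambiguity

A discounted Markov control model (D-MCM) consists here of a finite state space $\mathcal X$, finite control sets $\mathcal U(x)$, a nominal kernel $Q^o(\cdot|x,u)$, a cost $f(x,u)\ge0$, and a discount factor $\alpha\in(0,1)$. We write
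$$\nu(h)=\sum_z\nu(z)h(z),\qquad \|\nu-\mu\|_{TV}=\sum_z|\nu(z)-\mu(z)|,\qquad \operatorname{osc}(h)=\max h-\min h .$$
Throughout, $\varepsilon\triangleq R/2$.

A *true law* is a sequence $Q=\{Q_{j+1}(\cdot|x^j,u^j)\}_{j\ge0}$ of kernels which may depend on the whole history. The pay-off of a strategy $g$ from the initial state $x$ is
$$J(g,Q,x)=\mathbb E\sum_{j\ge0}\alpha^jf(x_j,u_j).$$
Suppose that every conditional distribution lies within total variation distance $R$ of the nominal one. Then the minimax pay-off $v_R=\inf_g\sup_QJ$ is the unique solution of
$$v_R(x)=\min_{u\in\mathcal U(x)}\Big\{f(x,u)+\alpha\max_{\|\nu-Q^o(\cdot|x,u)\|_{TV}\le R}\nu(v_R)\Big\},\tag{1.1}$$
and any minimizing selector $g_R$ is a minimax stationary strategy [1–3].

#### 1.1.2. φ-Divergence Ambiguity

Let $\varphi:(0,\infty)\to[0,\infty)$ be convex with $\varphi(1)=0$. Put $\varphi(0)=\varphi(0+)$ and $\varphi'(\infty)=\lim_{t\to\infty}\varphi(t)/t$. The $\varphi$-divergence is
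$$D(\nu\|\mu)=\sum_{\mu(z)>0}\mu(z)\,\varphi\Big(\frac{\nu(z)}{\mu(z)}\Big)+\varphi'(\infty)\,\nu\{\mu=0\},$$
with $\infty\cdot0=0$. It is jointly convex in $(\nu,\mu)$. The following assumption is in force throughout.

**Assumption 1.1.** At least one of $\varphi(0)$ and $\varphi'(\infty)$ is finite.

Let $d_j=D\big(Q_{j+1}(\cdot|x^j,u^j)\,\|\,Q^o(\cdot|x_j,u_j)\big)$. A true law satisfies the *pointwise constraint* if $d_j\le r$ for all $j$ and all histories. For a given strategy and initial state, it satisfies the weaker *average constraint* if
$$(1-\alpha)\,\mathbb E\sum_{j\ge0}\alpha^jd_j\le r,\tag{1.2}$$
where the expectation is under the true law.

**Problem 1.2.** For $r>0$ and $R\in(0,2)$, find the least constant $K^{av}(r,R)$ such that
$$J(g_R,Q,x)\le K^{av}(r,R)\,v_R(x)$$
for every D-MCM, every initial state $x$, and every true law satisfying (1.2). Find also the corresponding constant $K^{pt}(r,R)\le K^{av}(r,R)$ for the pointwise constraint.

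#### 1.1.3. The Exchange Rate

We show (Theorems 3.2 and 3.3) that there is a number $\kappa\in(0,\infty]$, depending only on $\varphi$, such that
$$K^{av}(r,R)\le1+\frac{2\kappa r}{R},\qquad \lim_{R\to0}K^{av}\Big(\frac{\rho R}{2},R\Big)=1+\kappa\rho\quad\text{for every }\rho>0.\tag{1.3}$$
We call $\kappa$ the *exchange rate* of the divergence. Theorem 2.5 gives the following values.

| $D(\nu\Vert\mu)$ | $\varphi(t)$ | $\kappa$ |
|---|---|---|
| $\frac12\Vert\nu-\mu\Vert_{TV}$ | $\frac12\lvert t-1\rvert$ | $1$ |
| $\sum\nu\log(\nu/\mu)$ | $t\log t-t+1$ | $1$ |
| $\sum(\nu-\mu)^2/\mu$ | $(t-1)^2$ | $1$ |
| $\sum\mu\log(\mu/\nu)$ | $t-1-\log t$ | $e^\gamma=1.781\ldots$ |
| $\sum(\sqrt\nu-\sqrt\mu)^2$ | $(\sqrt t-1)^2$ | $e=2.718\ldots$ |

For instance, at relative entropy $r=10^{-6}$, Pinsker's inequality asks for $R\approx1.4\times10^{-3}$. By (1.3), the radius $R=2\times10^{-5}$ already guarantees a true pay-off of at most $1.1\,v_R$.

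For the pointwise constraint, we show that all limit points of $K^{pt}(\rho R/2,R)$ as $R\to0$ lie in $[\kappa\rho,\,1+\kappa\rho]$. So the rate $\kappa$ is optimal there too. For relative entropy the limit is exactly $1+\rho$ (Theorem 4.1). When $\kappa$ is finite, it is also the best constant in a square root form of the simulation lemma which involves the oscillator seminorm of [1] (Corollary 3.4).

Two further results limit what can be expected of total variation ambiguity. The linear rate fails for the non-Markov nominal models of [1], already with memory two (Theorem 4.2). The concavity in $R$ asserted in [1, Lemma 3.10] is false, and holds only up to a sharp factor of $2$ (Theorem 4.3).

## 2. The Exchange Rate of a φ-Divergence

In this section we define $\kappa$ by a one-dimensional problem and describe it dually in terms of Markov chains. We then evaluate it in closed form.

### 2.1. Potentials

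**Definition 2.1.** Let $b\in(0,\infty)$. A *$b$-potential* is a function $\Psi:(0,1]\to\mathbb R$ with $\Psi(1)=0$ such that
$$\Psi(w')-\Psi(w)\ge w'-w\qquad(0<w\le w'\le1),\tag{2.1}$$
and such that
$$\nu(\Psi\circ w)\le\Psi(\mu(w))+b\,D(\nu\|\mu)\tag{2.2}$$
for every finite set $\Sigma$, all distributions $\mu,\nu$ on $\Sigma$, and every $w:\Sigma\to(0,1]$. The exchange rate is
$$\kappa\triangleq\inf\{b:\text{a $b$-potential exists}\},\qquad \inf\emptyset=\infty .$$

Taking $\nu=\mu$ shows that a potential is concave. Being also increasing, it is continuous on $(0,1]$.

We will repeatedly apply (2.2) to two points on which $w$ takes the values $1$ and $w<1$. For $q,q'\in[0,1]$ this gives
$$(1-q')\Psi(w)\le\Psi\big(w+q(1-w)\big)+b\,D\big((q',1-q')\,\|\,(q,1-q)\big).\tag{2.3}$$

**Lemma 2.2.** *We have $\kappa>0$. If $\kappa<\infty$, there is a $\kappa$-potential such that*
$$\Psi(w')-\Psi(w)\le\log(w'/w)\qquad(0<w\le w'\le1).\tag{2.4}$$

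*Proof.* In (2.3) take $(q,q')=(\frac12,1)$ if $\varphi(0)<\infty$, and $(q,q')=(0,\frac12)$ otherwise. By Assumption 1.1 the divergence is a finite number $D_0$. In both cases (2.1) gives $(1-w)/2\le bD_0$. Hence $\kappa>0$.

Let $\Psi$ be a $b$-potential, let $a\in(0,1)$, and let $p\ge1$ be the left derivative of $\Psi$ at $a$. The function
$$w\mapsto\frac{\Psi(aw)-\Psi(a)}{ap}$$
satisfies (2.1) by concavity, and it satisfies (2.2) with the constant $b/(ap)$. Therefore $p\le b/(\kappa a)$. Integration gives
$$\Psi(w')-\Psi(w)\le(b/\kappa)\log(w'/w).$$
Now let $b\downarrow\kappa$. By the Arzelà–Ascoli theorem, a sequence of the corresponding potentials converges locally uniformly on $(0,1]$. The limit has the required properties. ∎

### 2.2. Excursions

**Definition 2.3.** An *excursion* consists of a finite set $S$, a start $s\in S$, an end $o\in S$, two stochastic matrices $P$ (nominal) and $Q$ (true), and functions $w:S\to[0,1]$ and $c:S\to[0,\infty)$, subject to the following conditions.

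(a) $c+Pw\le w$ on $S$.

(b) $w(o)=1$, $c(o)=0$, and $o$ is absorbing for $P$ and $Q$.

(c) $d(x)\triangleq D(Q(\cdot|x)\|P(\cdot|x))$ is finite for all $x$.

(d) Under $Q$, started at $s$, the hitting time $\tau$ of $o$ is almost surely finite.

Its *level* is $w(s)$. Its mean length, cost and divergence are the finite numbers
$$T=\mathbb E^Q_s\tau,\qquad G=\mathbb E_s^Q\sum_{j<\tau}c(x_j),\qquad\Delta=\mathbb E^Q_s\sum_{j<\tau}d(x_j).$$

By (a), $w$ bounds the expected total cost of the nominal chain. The true chain incurs the cost $G$ and ends in a state where $w$ has its largest possible value, so the excursion can be repeated.

**Lemma 2.4.** *If $0<b<\kappa$, there is an excursion with $G>b\Delta$.*

*Proof.* Suppose not. For $a\in(0,1]$ define
$$\Psi(a)=\sup\{G-b\Delta:\text{excursions of level at most }a\}\le0 .$$
We show that $\Psi$ is a $b$-potential, which contradicts $b<\kappa$. The excursion with $s=o$ gives $\Psi(1)=0$.

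To see that $\Psi(a)>-\infty$ for $a<1$, take $S=\{s,o,\dagger\}$, $w=(a,1,0)$ and $c=0$. Let $P(o|s)=a$ and $P(\dagger|s)=1-a$, and let $\dagger$ be absorbing for $P$. Obtain $Q$ from $P$ by changing one row. If $\varphi(0)<\infty$, put $Q(o|s)=1$. Otherwise put $Q(o|\dagger)=Q(\dagger|\dagger)=\frac12$. By Assumption 1.1 this is an excursion of level $a$.

Next, let $\mu,\nu$ be distributions on a finite set $\Sigma$ with $D(\nu\|\mu)<\infty$. Let $a_z\in(0,1]$ and $c_0\ge0$ satisfy $a\triangleq c_0+\sum_z\mu(z)a_z\le1$. For each $z$ choose an excursion of level at most $a_z$, with start $s_z$, and form the disjoint union of these excursions. Add a new start $s$ with
$$w(s)=a,\qquad c(s)=c_0,\qquad P(s_z|s)=\mu(z),\qquad Q(s_z|s)=\nu(z).$$
Add also a new end, to which each old end moves under both matrices. The result is an excursion of level $a$. Taking suprema over the chosen excursions gives
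$$\Psi(a)\ge c_0-bD(\nu\|\mu)+\sum_z\nu(z)\Psi(a_z).$$
With $|\Sigma|=1$ this is (2.1), and with $c_0=0$ it is (2.2). ∎

### 2.3. Closed Form Expressions

Let $\varphi^*(u)=\sup_{t>0}\{ut-\varphi(t)\}$.

**Theorem 2.5.** *In parts 1) and 2), assume that $\varphi$ is twice continuously differentiable with $\varphi''>0$.*

*1) If $t\varphi''(t)$ is non-increasing and $u_\infty\triangleq\varphi'(\infty)<\infty$, then*
$$\kappa=\frac1{u_\infty}\exp\int_0^{u_\infty}\Big(\frac1u-\frac1{\varphi^*(u)}\Big)du.\tag{2.5}$$

*2) If $t\varphi''(t)$ is non-decreasing, then $\kappa=1/\varphi(0)$.*

*3) If $\varphi(t)=|t-1|/2$, then $\kappa=1$.*

*Proof.* In parts 1) and 2) we have $\varphi'(1)=0$, since $\varphi\ge0=\varphi(1)$.

1\) Put $k=\varphi''(1)$. If $u=\varphi'(t)$ with $t>1$, then
$$(\varphi^*)'(u)=t,\qquad\varphi^*(u)=\int_1^t\xi\varphi''(\xi)\,d\xi .$$
Moreover $\varphi^*(u)\ge u$, and $\varphi^*(u)=u+O(u^2)$ near $0$. So the integrand in (2.5) is bounded. Define
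$$Y(u)=u\exp\Big(-\int_0^u\Big(\frac1\xi-\frac1{\varphi^*(\xi)}\Big)d\xi\Big),\qquad0\le u\le u_\infty .$$
Then $Y(0)=0$, $Y'(0)=1$, and $Y'=Y/\varphi^*>0$ on $(0,u_\infty)$. The right side of (2.5) is $b_0\triangleq1/Y(u_\infty)$.

*Proof that $\kappa\ge b_0$.* Let $\Psi$ be a $b$-potential, and put $U=-\Psi/b$. In (2.3) take $q'=tq$, subtract $\Psi(w)$, divide by $q$, and let $q\downarrow0$. Since $\varphi'(1)=0$, we get
$$-t\Psi(w)\le(1-w)\Psi'(w+)+b\varphi(t).$$
Taking the supremum over $t$ gives
$$\varphi^*(U(w))\le-(1-w)\,U'(w+),\qquad0<w<1.\tag{2.6}$$
As $\varphi^*=\infty$ on $(u_\infty,\infty)$ and $U$ is strictly decreasing, it follows that $0<U<u_\infty$ on $(0,1)$.

By (2.6), the locally Lipschitz function $\log Y(U(w))-\log(1-w)$ has non-positive right derivative. Hence $Y(U(w))/(1-w)$ is non-increasing. Its limit at $w=1$ is at least $1/b$, because $U(w)\ge(1-w)/b$ and $Y'(0)=1$. Thus
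$$Y(u_\infty)\ge Y(U(w))\ge(1-w)/b\qquad\text{for all }w\in(0,1),$$
and so $b\ge b_0$.

*Proof that $\kappa\le b_0$.* Define $\Psi$ on $(0,1]$ by
$$\Psi\big(1-b_0Y(u)\big)=-b_0u,\qquad0\le u<u_\infty .$$
For $u=\varphi'(t)>0$ we have
$$(\log Y')'(u)=\frac{1-(\varphi^*)'(u)}{\varphi^*(u)}=-\Big(\frac1{t-1}\int_1^t\xi\varphi''(\xi)\,d\xi\Big)^{-1}.$$
By hypothesis this is non-increasing in $u$, and it is at most $-1/k$. So $Y'$ is log-concave and $Y'(u+\xi)\le e^{-\xi/k}Y'(u)$ for $\xi\ge0$. In particular $\Psi'=1/Y'\ge1$, which gives (2.1).

We claim that
$$\varphi^*(u-u')\le\frac{Y(u)-Y(u')}{Y'(u)},\qquad u,u'\in[0,u_\infty).\tag{2.7}$$
Both sides vanish when $u=u'$. If $\sigma=u-u'>0$, then $\sigma\le u$, and log-concavity gives
$$\int_0^\sigma\frac{Y'(u-\xi)}{Y'(u)}\,d\xi\ge\int_0^\sigma\frac{Y'(\sigma-\xi)}{Y'(\sigma)}\,d\xi=\frac{Y(\sigma)}{Y'(\sigma)}=\varphi^*(\sigma).$$
If $\sigma=u'-u>0$, the right side of (2.7) is at least $-\int_0^\sigma e^{-\xi/k}d\xi=k(e^{-\sigma/k}-1)$. The supremum defining $\varphi^*(-\sigma)$ may be restricted to $t\le1$. There $\varphi''(t)\ge k/t$, so $\varphi(t)\ge k(t\log t-t+1)$. It follows that $\varphi^*(-\sigma)\le k(e^{-\sigma/k}-1)$, and (2.7) is proved.

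Now let $\mu,\nu,w$ be as in (2.2). Write $w(z)=1-b_0Y(u_z)$ and $\mu(w)=1-b_0Y(u)$, so that $\sum_z\mu(z)Y(u_z)=Y(u)$. Use Fenchel's inequality where $\mu(z)>0$, and $u-u_z\le\varphi'(\infty)$ where $\mu(z)=0$. Together with (2.7), this gives
$$\sum_z\nu(z)(u-u_z)\le D(\nu\|\mu)+\sum_z\mu(z)\varphi^*(u-u_z)\le D(\nu\|\mu).$$
Multiplication by $b_0$ yields (2.2).

2\) Here $\varphi(0)=\int_0^1t\varphi''(t)\,dt\le\varphi''(1)$. Let $F(t)=\varphi(t)-\varphi(0)(t\log t-t+1)$. The function $tF''(t)=t\varphi''(t)-\varphi(0)$ is non-decreasing, and it is non-negative at $t=1$. So $F$ is concave on $[0,t_0]$ and convex on $[t_0,\infty)$ for some $t_0\in[0,1]$. Since $F(0)=F(1)=F'(1)=0$, we get $F\ge0$. Thus relative entropy is at most $D/\varphi(0)$. By the Gibbs inequality
$$\nu(\log w)\le\log\mu(w)+\sum\nu\log(\nu/\mu),$$
the logarithm is a $1/\varphi(0)$-potential.

Conversely, for any $b$-potential, (2.1) and (2.3) with $q'=1$ give
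$$(1-q)(1-w)\le b\,\big(q\varphi(1/q)+(1-q)\varphi(0)\big).\tag{2.8}$$
Divide by $1-q$ and let $q\uparrow1$ and $w\downarrow0$. This yields $b\ge1/\varphi(0)$.

3\) The function $w-1$ is a $1$-potential. The right side of (2.8) now equals $b(1-q)$, so $b\ge1$. ∎

For squared Hellinger distance, $u_\infty=1$ and $\varphi^*(u)=u/(1-u)$. The integrand in (2.5) is identically $1$, so $\kappa=e$. For reverse relative entropy, $u_\infty=1$ and $\varphi^*(u)=-\log(1-u)$. The classical identity
$$\int_0^1\Big(\frac1u+\frac1{\log(1-u)}\Big)du=\gamma$$
gives $\kappa=e^\gamma$. Part 2) gives $\kappa=1$ for relative entropy and $\chi^2$.

## 3. Minimax Stochastic Control with Two Kinds of Ambiguity

We first turn excursions into control models, which gives the lower bounds. We then use a potential to prove the matching upper bound.

### 3.1. Lower Bounds

If $\|\nu-\mu\|_{TV}\le R$, the negative part of $\nu-\mu$ is carried by the support of $\mu$ and has mass at most $\varepsilon$. Hence
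$$\nu(h)\le\mu(h)+\varepsilon\Big(\max h-\min_{\operatorname{supp}\mu}h\Big).\tag{3.1}$$

**Lemma 3.1.** *Consider a D-MCM with a single control, cost $c$ and nominal kernel $P$. Suppose that $h\ge0$ and*
$$c(x)+\nu(h)\le h(x)+\eta\qquad\text{whenever }\|\nu-P(\cdot|x)\|_{TV}\le R .$$
*Then $v_R\le h+\eta/(1-\alpha)$.*

*Proof.* Under every true law whose conditional distributions lie in these balls,
$$\mathbb Ec(x_j)\le\mathbb Eh(x_j)-\alpha\,\mathbb Eh(x_{j+1})+\eta .$$
Multiply by $\alpha^j$ and sum over $j$. ∎

**Theorem 3.2.** *For every $\rho>0$:*

*1) $\displaystyle\liminf_{R\to0}K^{av}(\rho R/2,R)\ge1+\kappa\rho$.*

*2) $\displaystyle\liminf_{R\to0}K^{pt}(\rho R/2,R)\ge\kappa\rho$.*

*Both bounds hold already for models with a single control and stationary Markov true laws.*

*Proof.* Fix $b\in(0,\kappa)$ and, by Lemma 2.4, an excursion with $G>b\Delta$. In particular $G>0$ and $s\ne o$. Put $r=\rho\varepsilon$.

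We use the renewal-reward theorem in the following form. For a finite chain started at a recurrent state, $(1-\alpha)\mathbb E\sum_j\alpha^jF(x_j)$ converges as $\alpha\uparrow1$. The limit is the mean sum of $F$ over one return cycle, divided by the mean length of the cycle.

1\) Let $L=G/(b\rho\varepsilon)$, which exceeds $1$ for small $\varepsilon$. Change the excursion only at $o$. Set $c(o)=\varepsilon$, and under both $P$ and $Q$ let the chain move from $o$ to $s$ with probability $1/L$ and stay at $o$ otherwise.

Lemma 3.1 applies with $h=w$ and $\eta=\varepsilon$. At $x\ne o$ its hypothesis follows from (3.1) and $c+Pw\le w$. At $o$ it follows from $\nu(w)\le1=w(o)$. Hence
$$(1-\alpha)v_R(o)\le1-\alpha+\varepsilon.\tag{3.2}$$

Under $Q$, a sojourn at $o$ followed by an excursion has mean length $L+T$, mean cost $\varepsilon L+G$ and mean divergence $\Delta$. Since
$$\frac{\Delta}{L+T}<\frac{G}{bL}=r,$$
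the constraint (1.2) holds for all $\alpha$ close to $1$. Moreover
$$\lim_{\alpha\uparrow1}(1-\alpha)J=\frac{\varepsilon L+G}{L+T}=\varepsilon\,(1+b\rho)\,\frac{L}{L+T}.$$
Thus $K^{av}(r,R)\ge(1+b\rho)L/(L+T)$. Let $\varepsilon\to0$, so that $L\to\infty$, and then let $b\uparrow\kappa$.

2\) Keep $c(o)=0$, and let $o$ move to $s$ under both matrices. For $x\ne o$ put $\theta=r/(r+d(x))$, and replace $P(\cdot|x)$, $Q(\cdot|x)$ and $c(x)$ by
$$(1-\theta)\delta_x+\theta P(\cdot|x),\qquad(1-\theta)\delta_x+\theta Q(\cdot|x),\qquad\theta c(x).$$
The inequality $c+Pw\le w$ is preserved, so (3.2) holds again. By joint convexity, the new divergence at $x$ is at most $\theta d(x)\le r$.

The mean time spent at $x$ during a cycle is multiplied by $1/\theta=1+d(x)/r$. A cycle therefore has mean cost $G$ and mean length $1+T+\Delta/r$. Letting $\alpha\uparrow1$, we obtain
$$K^{pt}(r,R)\ge\frac{\rho\,G}{r(1+T)+\Delta}\ge\frac{\rho\,G}{r(1+T)+G/b}.$$
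Let $\varepsilon\to0$ and then $b\uparrow\kappa$. ∎

### 3.2. The Matching Upper Bound

For a stationary strategy $g$, write $c(x)=f(x,g(x))$ and $P(\cdot|x)=Q^o(\cdot|x,g(x))$.

**Theorem 3.3.** *Assume $\kappa<\infty$. Let $\varepsilon\in(0,1)$ and $\ell=-\log(1-\varepsilon)$.*

*1) Let $g$ be a stationary strategy in a D-MCM, and let $v$ satisfy*
$$v\ge c+\alpha\big((1-\varepsilon)Pv+\varepsilon\max v\big).\tag{3.3}$$
*Then every true law satisfying (1.2) from the initial state $x_0$ has*
$$J(g,Q,x_0)\le\Big(1+\frac{\kappa r}{\ell}\Big)v(x_0).$$

*2) $K^{av}(r,R)\le1+2\kappa r/R$. Consequently (1.3) holds.*

*Proof.* 1) Let $W=(I-\alpha(1-\varepsilon)P)^{-1}c\ge0$ and $m=\max W$. The right side of (3.3) is a monotone contraction in $v$. Substitution shows that its fixed point is
$$\bar v=W+\frac{\alpha\varepsilon}{1-\alpha}\,m.\tag{3.4}$$
Hence $v\ge\bar v$, and it suffices to prove the claim for $\bar v$.

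Let $\Psi$ be the potential of Lemma 2.2, and put $\beta=\varepsilon/\ell$. Then $\beta\ge1-\varepsilon$. We first check that
$$w-(1-\varepsilon)y\le\varepsilon+\beta\big(\Psi(w)-\Psi(y)\big)\quad\text{for }0<y\le1,\ \ (1-\varepsilon)y\le w\le1.\tag{3.5}$$
The right side minus the left side is concave in $w$, so only the endpoints matter. At $w=(1-\varepsilon)y$ the difference is at least $\varepsilon-\beta\ell=0$, by (2.4). At $w=1$ it is at least $(\beta-1+\varepsilon)(1-y)\ge0$, by (2.1).

Let $a_0=(1-\alpha)(1-\varepsilon)PW(x_0)/\varepsilon$, and take any $a>a_0$. Define two functions with values in $(0,1]$:
$$w(x)=\frac{W(x)+a}{m+a},\qquad y(x)=\alpha Pw(x)+(1-\alpha)Pw(x_0).$$
Since $\alpha(1-\varepsilon)PW=W-c$,
$$(m+a)(1-\varepsilon)y=W-c+\varepsilon a_0+(1-\varepsilon)a\le W+a-c .$$
Thus $0\le c/(m+a)\le w-(1-\varepsilon)y$. By (3.5) and the concavity of $\Psi$,
$$\frac{c(x)}{m+a}\le\varepsilon+\beta\Big(\Psi(w(x))-\alpha\Psi(Pw(x))-(1-\alpha)\Psi(Pw(x_0))\Big).$$

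Put $\psi_j=\mathbb E\Psi(w(x_j))$, which is a bounded sequence. Applying (2.2) conditionally on the history gives $\mathbb E\Psi(Pw(x_j))\ge\psi_{j+1}-\kappa\,\mathbb Ed_j$. Therefore
$$\frac{\mathbb Ec(x_j)}{m+a}\le\varepsilon+\beta\big(\psi_j-\alpha\psi_{j+1}-(1-\alpha)\psi_1\big)+\beta\kappa\big(\alpha\,\mathbb Ed_j+(1-\alpha)\,\mathbb Ed_0\big).$$
Multiply by $\alpha^j$ and sum over $j\ge1$. The terms in $\psi$ sum to $\beta(\alpha\psi_1-\alpha\psi_1)=0$. The terms in $d$ sum to $\beta\kappa\alpha\sum_{j\ge0}\alpha^j\mathbb Ed_j$, which is at most $\beta\kappa\alpha r/(1-\alpha)$. Letting $a\downarrow a_0$, we get
$$J(g,Q,x_0)-c(x_0)\le\Big(1+\frac{\kappa r}\ell\Big)\frac{\alpha\varepsilon(m+a_0)}{1-\alpha}=\Big(1+\frac{\kappa r}\ell\Big)\big(\bar v(x_0)-c(x_0)\big).$$
Since $c(x_0)\ge0$, the claim follows.

2\) For every $z$, the distribution $(1-\varepsilon)P(\cdot|x)+\varepsilon\delta_z$ is within distance $R$ of $P(\cdot|x)$. By (1.1), the pair $(g_R,v_R)$ therefore satisfies (3.3). Now use $\ell\ge\varepsilon$ and Theorem 3.2. ∎

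When $\kappa=\infty$, (1.3) follows from Theorem 3.2 alone.

### 3.3. The Oscillator Seminorm

The recursion in [1] charges $\alpha\frac R2\operatorname{osc}(v)$ per stage for total variation ambiguity. The same seminorm controls the effect of any divergence with a finite exchange rate.

**Corollary 3.4.** *Assume $\kappa<\infty$. Let $g$ be a stationary strategy in a D-MCM, with nominal pay-off $J^o=J(g,Q^o,\cdot)$. For every true law with $\mathcal D\triangleq\mathbb E\sum_{j\ge0}\alpha^{j+1}d_j<\infty$,*
$$\sqrt{J(g,Q,x)}\le\sqrt{J^o(x)}+\sqrt{\kappa\,\operatorname{osc}(J^o)\,\mathcal D}.\tag{3.6}$$
*No smaller constant can replace $\kappa$.*

*Proof.* Put $A=\alpha\operatorname{osc}(J^o)/(1-\alpha)$ and $r=(1-\alpha)\mathcal D/\alpha$. For $\varepsilon\in(0,1)$, the function $J^o+\varepsilon A$ satisfies (3.3). Theorem 3.3 gives
$$J\le(1+\kappa r/\varepsilon)\,(J^o(x)+\varepsilon A).$$
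This also holds for $\varepsilon\ge1$. Indeed, $c+\alpha\nu(J^o)\le J^o+\alpha\operatorname{osc}(J^o)$ for every $\nu$, so $J\le J^o(x)+A$ under every law. The infimum over $\varepsilon>0$ gives (3.6).

For $0<b<\kappa$, take an excursion with $G>b\Delta$, and let $o$ move to $s$ under both matrices. Then $0\le J^o\le w\le1$. As $\alpha\uparrow1$,
$$(1-\alpha)J\to\frac G{1+T},\qquad(1-\alpha)\mathcal D\to\frac\Delta{1+T}.$$
So (3.6) fails with $b$ in place of $\kappa$. ∎

## 4. Examples

All models in this section have a single control.

### 4.1. A Machine Repair Model for the Hellinger Distance

We give explicit excursions with $G/\Delta\to e$. Inserted in the proof of Theorem 3.2, they yield explicit extremal models.

Fix $n\ge2$, and let $S=\{s,o,1,\ldots,n\}$. The start $s$ moves to state $1$ under both matrices. In state $i<n$, a machine has been broken for $i$ weeks. It is either repaired, in which case it moves to $o$, or it moves to $i+1$. State $n$ is absorbing. The nominal and true repair probabilities are
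$$P(o|i)=\frac{1}{i+1}\cdot\frac{n-i}{n},\qquad Q(o|i)=\frac1{i+1}\cdot\frac{n}{n-i}.$$
Note that $Q(o|n-1)=1$, so the true machine is always repaired.

Let $w(i)$ be the nominal probability of eventual repair from state $i$. Put $w(s)=w(o)=1$ and $c(s)=1-w(1)$, and let all other costs be zero. This is an excursion, and
$$G=\prod_{i=1}^{n-1}\frac{i}{i+1}\Big(1+\frac1n\Big)=\frac1n\Big(1+\frac1n\Big)^{n-1}.$$

The true chain reaches state $i$ with probability $\frac{n-i}{i(n-1)}$. Put $\xi_i=\frac{i+1}{n(n-i)}\le\frac1{n-i}$. Since $2(1-\sqrt{1-\xi})\le\xi+\xi^2$ on $[0,1]$, the squared Hellinger distance in state $i$ is
$$d(i)=\frac{2i}{i+1}\Big(1-\sqrt{1-\xi_i}\Big)\le\frac{i}{n(n-i)}\Big(1+\frac1{n-i}\Big).$$
Therefore
$$\Delta\le\frac1n\Big(1+\frac{1+\log n}{n-1}\Big),$$
and $\liminf_nG/\Delta\ge e$. The last step in the proof of Corollary 3.4 shows that $G\le e\Delta$ for every excursion. Hence $G/\Delta\to e$.

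### 4.2. A Queue with a Pointwise Relative Entropy Constraint

By the *queue with parameter $p$* we mean the following chain on $\{0,\ldots,N\}$. From $i<N$ it moves to $i+1$ with probability $p$, and to $\max(i-1,0)$ otherwise. State $N$ is absorbing and has zero cost. The chain starts at $0$.

For fixed $\alpha$ and bounded costs, the pay-off converges as $N\to\infty$ to that of the infinite queue. If the parameter is $q<\frac12$, the infinite queue has stationary distribution $\pi(i)=(1-\theta)\theta^i$, where $\theta=q/(1-q)$. In that case $(1-\alpha)J\to\pi(c)$ when we let first $N\to\infty$ and then $\alpha\uparrow1$.

**Theorem 4.1.** *For relative entropy and every $\rho>0$,*
$$\lim_{R\to0}K^{pt}(\rho R/2,R)=1+\rho .$$

*Proof.* The upper bound is Theorem 3.3. For the lower bound, fix $\sigma>\frac12$ with $1/(2\sigma-1)<\rho$. For small $\delta>0$ put
$$z=1-\delta,\qquad q=\frac{1-\sigma\delta}2,\qquad p=1-z(1-q),\qquad\varepsilon=p-\frac qz=\delta^2\Big(\sigma-\frac qz\Big).$$
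Then $\varepsilon\sim(\sigma-\frac12)\delta^2$ as $\delta\to0$, and by continuity every small $\varepsilon>0$ arises in this way.

The nominal and true chains are the queues with parameters $p$ and $q$. The only non-zero cost is $c(0)=\delta(1-q)$. Since $p-q=\delta(1-q)$, the relative entropy in each state $i<N$ is $(1+o(1))\delta^2/2$. This is less than $\rho\varepsilon$ for small $\delta$.

Let $h(i)=z^i$. By construction $(p-\varepsilon)z=q$ and $(1-p)/z=1-q$. For $0<i<N$ and $\nu$ in the ball at $i$, inequality (3.1) gives
$$\nu(h)\le z^i\Big((p-\varepsilon)z+\frac{1-p}z\Big)+\varepsilon=h(i)+\varepsilon .$$
At $i=0$ it gives
$$c(0)+\nu(h)\le\delta(1-q)+q+z(1-q)+\varepsilon=h(0)+\varepsilon .$$
At $i=N$ it gives $\nu(h)\le h(N)+\varepsilon$. By Lemma 3.1, $(1-\alpha)v_R(0)\le1-\alpha+\varepsilon$ for every $N$.

The true chain has $\pi(c)=\delta(1-2q)=\sigma\delta^2$. Hence
$$\liminf_{R\to0}K^{pt}(\rho R/2,R)\ge\frac{\sigma}{\sigma-\frac12}=1+\frac1{2\sigma-1}.$$
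Finally let $1/(2\sigma-1)\uparrow\rho$. ∎

### 4.3. A Nominal Process with Memory Two

The feedback control model of [1] allows the nominal kernel to depend on the past. Pinsker's inequality still applies there, and under the pointwise constraint it gives the factor $1$ when $r\le R^2/2$. One additional step of memory makes this order necessary.

**Theorem 4.2.** *Let $R>0$ and $90R^2\le r\le R/2$. There is a finite discounted model with a single control, a cost $c(x_j)\ge0$ and a nominal kernel $Q^o(\cdot|x_{j-1},x_j)$ with the following property. Some true law with pointwise relative entropy at most $r$ has pay-off*
$$J\ge\frac{r}{15R^2}\,v_R>0,$$
*where $v_R$ is the worst pay-off over the total variation balls of radius $R$.*

In particular, at $r=R/2\le1/360$ the factor is at least $1/(30R)$, whereas it is at most $2$ for Markov nominal models. By monotonicity in $r$, the factor is unbounded whenever $R\to0$ and $r/R^2\to\infty$.

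*Proof.* Let $\delta=\sqrt{r/10}$. The hypothesis gives $6\varepsilon\le\delta\le1/60$. Put $z=1-\delta$, $p=\frac12+\delta$ and $q=\frac12-\delta$.

The state space is $\{0,\ldots,N,\dagger\}$. The cost is $c(i)=\delta^2z^i/2$ for $i<N$, and zero elsewhere. Call a pair $(x_{j-1},x_j)$ *legal* if it is a possible transition of the queue. After a legal pair, the nominal process takes a step of the queue with parameter $p$, and the true process takes a step of the queue with parameter $q$. After any other pair, both move to $\dagger$. We start from the legal pair $(0,0)$. The relative entropy of each step is at most
$$2\delta\log\frac pq\le\frac{8\delta^2}{1-2\delta}\le r .$$

Define a function of pairs by
$$h(x,y)=\begin{cases}z^y&\text{if }(x,y)\text{ is legal},\\ 0&\text{if }y=\dagger,\\ 2\varepsilon&\text{otherwise.}\end{cases}$$
We claim that
$$c(y)+\nu\big(h(y,\cdot)\big)\le h(x,y)+2\varepsilon^2\qquad\text{whenever }\|\nu-Q^o(\cdot|x,y)\|_{TV}\le R.\tag{4.1}$$
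We apply (3.1) in each case.

- If $y=\dagger$, the left side is at most $\varepsilon\cdot2\varepsilon$.
- If $y\ne\dagger$ and the pair is not legal, it is at most $\delta^2/2+\varepsilon\le2\varepsilon$.
- If the pair is legal and $y=N$, it is at most $z^N+2\varepsilon^2$.
- If the pair is legal and $y=i<N$, then $\max h(i,\cdot)\le z^{i-1}+2\varepsilon$. The left side is therefore at most
$$z^i\Big(\frac{\delta^2}2+pz+\frac{1-p}z+\varepsilon\Big(\frac1z-z\Big)\Big)+2\varepsilon^2 .$$
Here $pz+(1-p)/z\le1-\delta^2$ and $\varepsilon(1/z-z)\le3\varepsilon\delta\le\delta^2/2$, so the bracket is at most $1$.

This proves (4.1). Summing along the process as in Lemma 3.1 gives
$$(1-\alpha)v_R\le1-\alpha+R^2/2 .$$

The true process visits only legal pairs, so it is the queue with parameter $q$. For this queue $1-\theta=4\delta/(1+2\delta)\ge3\delta$, and hence
$$\pi(c)=\frac{\delta^2}2\cdot\frac{1-\theta}{1-\theta z}\ge\frac{\delta^2}{2}\cdot\frac{1-\theta}{1-\theta+\delta}\ge\frac{3\delta^2}8=\frac{3r}{80}.$$
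Since $3/40>1/15$, it suffices to take $\alpha$ close to $1$ and then $N$ large. ∎

### 4.4. Concavity in the Radius

Lemma 3.10 of [1] (arXiv version) states that the finite horizon minimax pay-off is concave in $R$. The function $v_R$ is the pointwise limit of such pay-offs with zero terminal cost, so it would be concave too. The next theorem shows that this fails, and gives the best multiplicative substitute. Let $\hat v_R(x)$ denote the least concave majorant of $R\mapsto v_R(x)$ on $[0,2]$.

**Theorem 4.3.** *1) In every D-MCM, $\hat v_R\le2v_R$ for all $R\in(0,2)$.*

*2) For every $\alpha\in(0,1)$ there is a three-state model in which $R\mapsto v_R(x)$ is not concave for some $x$. The constant $2$ in part 1) cannot be lowered.*

*Proof.* 1) Apply Theorem 3.3 with $D=\frac12\|\cdot\|_{TV}$ and $r=R'/2$. For all $R'\in[0,2]$ we get
$$v_{R'}\le(1+R'/R)\,v_R .$$
The right side is affine in $R'$ and equals $2v_R$ at $R'=R$. (This last step is the usual argument for quasi-concave functions [17].)

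2\) Let $\mathcal X=\{1,2,3\}$. States $1$ and $3$ are nominally absorbing, and state $2$ moves to $3$. The costs are $(\lambda,1,0)$, where $1-\alpha<\lambda<1$.

Each nominal row is a point mass, so the maximum in (1.1) equals $(1-\varepsilon)Pv_R+\varepsilon\max v_R$. Hence $v_R$ is given by (3.4). With $t=1-\alpha+\alpha\varepsilon$,
$$v_R(1)=\frac\lambda t+\frac{\alpha\varepsilon}{1-\alpha}\max\Big\{\frac\lambda t,\,1\Big\}.$$
This equals $\lambda/(1-\alpha)$ on the initial interval of radii where $t\le\lambda$, and it is strictly larger at $R=2$. So it is not concave.

As $\alpha\uparrow1$ with $\lambda$ fixed, $(1-\alpha)v_R(1)\to\max\{\lambda,\varepsilon\}$. At $\varepsilon=\lambda$ this limit equals $\lambda$, while its chord between $\varepsilon=0$ and $\varepsilon=1$ has height $\lambda(2-\lambda)$. Letting $\lambda\downarrow0$ shows that the constant $2$ is sharp. ∎

## 5. Conclusions

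For finite discounted Markov control models with non-negative costs, and under Assumption 1.1, a total variation guarantee of radius $R$ extends to average $\varphi$-divergence $r$ at the price of the factor $1+2\kappa r/R$. No smaller function of $r/R$ is valid. The rate $\kappa$ is $1$ for relative entropy, $e^\gamma$ for reverse relative entropy, and $e$ for squared Hellinger distance. The true process may have arbitrary memory, but for relative entropy a nominal process with memory two brings back Pinsker's square root.

We have not determined the exact constants at a fixed positive radius. For the pointwise constraint, the limiting constant is found exactly for relative entropy, and only to within an additive $1$ for other divergences. Time-varying finite horizon models are not covered.
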